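# Trading Time for Regret in a Fatigue-aware Online Recommendation System with Diversity Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that shows each user a sequence drawn from $N$ items, earns revenue if the user selects one, and pays a penalty if the user tires and abandons it. Without constraints, the best sequence is found by sorting. We determine how much computation is needed once the sequence must obey a diversity rule. For every matroid rule we find a $(1-\epsilon)$-optimal sequence in time $\exp(\tilde O(1/\sqrt\epsilon))\,\mathrm{poly}(N)$. For category quotas we also find one in time $(1/\epsilon)^{O(1/p)}\mathrm{poly}(N)$, where $p$ is the abandonment probability. Under the Exponential Time Hypothesis both exponents are essentially optimal, even if the only rule is that two near-duplicate items may not appear together. These bounds determine the regret of efficient learners. Regret $\tilde O(\sqrt{NT})$ is statistically attainable, but polynomial time costs an additional $T/(\log T)^{2+o(1)}$ in the worst case. For a fixed $p$, reaching $\sqrt T$ regret takes time $T^{\Theta(1/p)}$.

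## 1 Introduction

A platform that sends newsletters or notifications is rarely free to send whatever earns the most. It limits the number of items from one seller or topic, and it avoids showing two versions of the same offer. It must respect these rules while it learns what its users like and how quickly they tire.

We work in the model of Cao and Sun (2019) and Wang and Tulabandhula (2019). A user reads a sequence from the top, and each item leads to one of three outcomes:

1. The user selects it, the platform collects its revenue, and the visit ends.
2. The user rejects it and moves on to the next item, if there is one.
3. The user rejects it and abandons the platform, which pays a penalty.

Learning algorithms for this model call an oracle that optimizes the sequence for given parameters. Wang and Tulabandhula suggest, without proof, that a length cap or a diversity requirement can make this step NP-hard. They assume an oracle, and they list the complexity of the step as the first of their open directions. The question matters for learning, because an oracle that loses a constant fraction of the optimum can produce linear regret.

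We answer it for matroid rules. Two quantities control the answer. One is the patience $1/p$ of the user, which limits the useful length of a sequence. The other is curvature. The payoff is a smooth function of cumulative stopping hazards, so perturbing these hazards by $\delta$ can be made to cost only $\delta^2$.

Our contributions are as follows. First, we give approximation schemes that exploit each of these quantities (Theorem 1). Second, we show that the simplest diversity rule is strongly NP-hard and that both schemes have essentially optimal exponents (Theorem 2). Third, we derive matching upper and lower bounds on the regret attainable in a given running time (Theorem 3). The running-time lower bounds assume the Exponential Time Hypothesis (ETH). The upper bounds are unconditional.

## 2 Literature Review

### 2.1 Bandits with an optimization oracle

Combinatorial bandit algorithms usually treat the oracle as given and compete with the fraction of the optimum that it guarantees (Chen, Wang and Yuan 2013). We compete with the optimum itself and charge for computation. The statistical part of our analysis is a standard variance-aware argument, as in Vial et al. (2022) and Liu et al. (2022).

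### 2.2 Expected maximum problem

After sorting, our objective is the expected maximum of independent two-point random variables. It is monotone submodular, so a factor $1-1/e$ is attainable under any matroid (Calinescu et al. 2011). For general distributions and a cardinality constraint, Chen et al. (2016) and Mehta et al. (2020) give approximation schemes, and Segev and Singla (2021) give one whose polynomial degree does not depend on $\epsilon$. Discretization of the kind used by Chen et al. also handles quotas, with an exponent of $N$ that grows with $1/\epsilon$. We know of no earlier scheme with our running times for matroids, and of no matching lower bound. Chen, Tao and Verschae (2022) found the same $1/\sqrt\epsilon$ exponent for a different smooth problem, $\ell_q$-norm load balancing.

We borrow several tools:

- Our candidate sets adapt those of Doron-Arad, Kulik and Shachnai (2023).
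- Our rounding combines a face lemma of Grandoni and Zenklusen (2010) with iterative rounding in the style of Beck and Fiala (1981) and Karmarkar and Karp (1982). See also Bansal and Nagarajan (2016).
- Our search in linear matroids uses representative families (Lovász 1977, Marx 2009, Fomin et al. 2016).
- Our reduction starts from the orientation gadget of Ebenlendr, Krčál and Sgall (2014).

### 2.3 Sequential choice bandit problem

Cao and Sun (2019) prove regret $O(N\sqrt{T\log T})$ for the unconstrained model, and Wang and Tulabandhula (2019) analyze a Thompson sampling variant. Ordering by a score, and dynamic programming under a length cap, go back to Aggarwal et al. (2008) and Kempe and Mahdian (2008). Kveton et al. (2015) allow arbitrary constraints in cascading bandits with a click objective, again assuming an oracle. Wang, Tu and Gionis (2024) treat the diversity of a sequence as the objective rather than as a constraint.

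## 3 Model

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown selection probability $u_i$. After each rejection the user stays with unknown probability $q$ and abandons with probability $p=1-q$, at a known cost $c\in[0,1]$. All these events are independent, and the platform observes those that occur. Put
$$y_i=r_iu_i-cp(1-u_i),\qquad \rho_i=q(1-u_i),\qquad \pi_i=1-\rho_i\ge p .$$
Thus $y_i$ is the expected payoff from viewing item $i$, and $\pi_i$ is the probability that the visit stops there. A sequence $\mathbf S=(S_1,\dots,S_m)$ has expected payoff
$$U(\mathbf S;\mathbf u,q)=\sum_{k=1}^m y_{S_k}\prod_{j<k}\rho_{S_j}.$$

A sequence is *feasible* if its items are distinct and form an independent set of a matroid $\mathcal M$, given by an independence oracle. This covers quotas on disjoint or nested categories, with or without a length cap. We call $\mathcal M$ *linear* if it is given by rational vectors. Quotas on disjoint categories are linear: use Vandermonde vectors in a separate block of coordinates for each category. Under the *pair rule*, the items come in pairs and at most one item of each pair may be shown.

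Let $\mathrm{OPT}=\mathrm{OPT}(\mathbf u,q)\in[0,1]$ be the best feasible payoff. A learner that shows the feasible sequence $\mathbf S^t$ in round $t$ has regret
$$Reg(T)=\mathbb E\sum_{t=1}^T\big[\mathrm{OPT}-U(\mathbf S^t;\mathbf u,q)\big].$$
Its running time is the total over all $T$ rounds. We write $\mathrm{poly}$ for a polynomial in the input length and $C$ for universal constants that may change from line to line.

We use ETH in its randomized form. By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), it says that for some $s>0$ no bounded-error algorithm decides 3SAT with $m$ clauses in time $O(e^{sm})$.

## 4 Algorithm

### 4.1 The combinatorial problem

For an item with $y_i>0$, call $\theta_i=y_i/\pi_i\le1$ its *score*. The first part of the next lemma is the known ordering rule, written in a form that suits us.

**Lemma 1.** Items with $y_i\le 0$ may be discarded. A set $S$ of the remaining items is best shown in decreasing order of score, and then has payoff
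$$F(S)=\int_0^\infty\Big(1-\prod_{i\in S:\,\theta_i>x}\rho_i\Big)\,dx .$$
The function $F$ is monotone and submodular, with $F(\{i\})=y_i$. Moreover, $\mathrm{OPT}(\mathbf u,q)$ is nondecreasing in $q$ and in each $u_i$.

**Theorem 1.** Let $0<\epsilon\le1/2$. A feasible sequence with payoff at least $(1-\epsilon)\mathrm{OPT}$ can be computed

- (a) for every matroid, in time $\exp\big(O(\epsilon^{-1/2}\log^3(1/\epsilon))\big)\,\mathrm{poly}$;
- (b) for every matroid and $p>0$, in time $K!\,\mathrm{poly}$, where $K=\lceil p^{-1}\log(1/\epsilon)\rceil$;
- (c) for every linear matroid and $p>0$, with probability at least $2/3$, in time $(1/\epsilon)^{O(1/p)}\mathrm{poly}$.

**Theorem 2.** Under the pair rule the problem is strongly NP-hard. Under ETH, the following hold for this rule.

- (a) For no $\beta>0$ is there a $(1-\epsilon)$-approximation scheme with running time $\exp(O(\epsilon^{-1/2+\beta}))\,\mathrm{poly}$.
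- (b) There is a constant $c_0>0$ such that, for every fixed rational $p\in(0,1/4]$, no such scheme has running time $(1/\epsilon)^{c_0/p}\,\mathrm{poly}$.

### 4.2 Precursor: searching over short sequences

A user passes $K$ items with probability at most $q^K$. For an impatient user it is therefore enough to search over short sequences.

**Lemma 2.** The best feasible sequence of length at most $K$ has payoff at least $(1-q^K)\mathrm{OPT}$. It can be found in time $K!\,\mathrm{poly}$. For a linear matroid it can be found with probability at least $1-\eta$ in time $2^{O(K)}$ times a polynomial in the input length and $\log(1/\eta)$.

### 4.3 An approximation scheme for patient users

When $p$ is small, long sequences matter. We then enumerate the few items with a large effect and choose the others by concave programming. Define the *size* of an item as $s_i=\pi_i\max(1,\theta_i)$, computed after Steps 1 and 2 below. For $\epsilon$ below a small constant, set
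$$\ell=\log(1/\epsilon),\qquad H=4\ell+8,\qquad \delta=\sqrt\epsilon/\ell,\qquad k=H/\delta,\qquad Q=\lceil Hk/\epsilon\rceil+1 .$$
An item is *large* if $s_i>\delta$ and *small* otherwise.

For a small item put $a_i=-\log\rho_i\le2\pi_i$. For a set $B$ of large items and a nonnegative vector $z$ indexed by the small items, define
$$A_z(x)=\sum_{i:\,\theta_i>x}a_iz_i,\qquad \psi_B(x)=\prod_{i\in B:\,\theta_i>x}\rho_i,\qquad \Phi_B(z)=\int_0^\infty\big(1-\psi_B(x)e^{-A_z(x)}\big)dx .$$
The function $\Phi_B$ is concave. At the indicator vector of a set $S$ it equals the payoff of $B\cup S$.

> **Algorithm 1 (planning)**
>
> 1. *Normalize.* Discard loops and items with $y_i\le0$; if nothing remains, return the empty sequence. Run the greedy algorithm, which is a $1/2$-approximation (Fisher, Nemhauser and Wolsey 1978). Divide all scores by its value, so that $1\le\mathrm{OPT}\le2$.
> 2. *Simplify.* Give each item with $\theta_i>1/\epsilon$ the score $1/\epsilon$ and the stopping probability $\epsilon y_i$. Round all scores and stopping probabilities down to integer powers of $1+\epsilon$. Delete items with score below $\epsilon$. Call the new objective $F'$.
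> 3. *Choose candidates.* The *type* of a large item is its pair $(\theta_i,\pi_i)$. For each type $\tau$, grow an independent set $\mathcal K_\tau$ of items of that type until it is maximal or has $Q$ items. Let $\mathcal K=\bigcup_\tau\mathcal K_\tau$.
> 4. *Relax.* For each independent $B\subseteq\mathcal K$ with $|B|\le k$, let $P_B$ be the polytope of $\mathcal M/B$ restricted to the small items. Maximize $\Phi_B$ to within $\epsilon$ over $\{z\in P_B:\sum_i s_iz_i\le H\}$.
> 5. *Round.* Round each maximizer $z$ to a set $S$ by Lemma 4, with $g=\nabla\Phi_B(z)$. Return the best set $B\cup S$, sorted by its original scores.

### 4.4 The online algorithm

Write $\mu=(u_1,\dots,u_N,q)$. Each view of item $i$ gives an observation of $u_i$, and each rejection gives an observation of $q$. Let $n_j$ be the number of observations of $\mu_j$ so far, and let $\hat\mu_j$ be their mean.

> **Algorithm 2 (learning).** Set $L=\lceil\log(4N^2T^2)\rceil$. In each round:
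>
> (a) *Upper bounds.* Let $\bar\mu_j$ be the largest $x\in[0,1]$ with $|x-\hat\mu_j|\le\sqrt{2x(1-x)L/n_j}+L/n_j$, rounded up to a multiple of $1/(NT)$. Use $\bar\mu_j=1$ if $n_j=0$.
>
> (b) *Sequence selection.* Show the sequence that a planner returns for the parameters $\bar\mu$.
>
> (c) *Update.* Add the new observations to the counts and means.

## 5 Regret Analysis

Let $\mathcal R=C\sqrt{NT}\log(2NT)$. With unlimited time, Algorithm 2 has regret at most $\mathcal R$. This is optimal up to the logarithm, since $q=c=0$ and $r_i=1$ give the $N$-armed Bernoulli bandit (Auer et al. 2002). The next theorem gives the additional cost of limited time.

**Theorem 3 (Main Result).**

(a) *Arbitrary fatigue.* For every matroid and $T\ge16$, Algorithm 2 can be run in time polynomial in $T$ and the input length with
$$Reg(T)\le\mathcal R+C\,T\,\frac{(\log\log T)^6}{(\log T)^2}.$$
Conversely, assume ETH, and fix $\beta>0$ and any polynomial-time learner. For infinitely many $T$, some pair-rule instance with $N\le(\log T)^2$ forces
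$$Reg(T)\ge T/(\log T)^{2+\beta}.$$

(b) *Fixed fatigue.* For every linear matroid and $\kappa\ge1$, Algorithm 2 can be run in time $T^{C\kappa}\mathrm{poly}$, without knowledge of $p$, with
$$Reg(T)\le\mathcal R+T^{1-\kappa p}.$$
Conversely, under ETH there is a constant $C_1$ with the following property. Fix a rational $p\in(0,1/4]$, a number $\kappa\ge1$, and any learner with running time $T^{\kappa}\mathrm{poly}$. For infinitely many $T$, some pair-rule instance with this $p$ and $N\le C_1\kappa\log T$ forces
$$Reg(T)\ge T^{1-C_1\kappa p}.$$

For a fixed $p$ and a large time budget $T^\kappa$, the optimal regret exponent under quotas is therefore $\max\{1/2,\,1-\Theta(\kappa p)\}$.

**Proof Sketch:** Regret splits into a statistical term and $T$ times the error of the planner. Conversely, a learner can be simulated to obtain a planner. It thus suffices to determine the best planning error for a given running time. Complete proofs are in the appendices.

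**Key Lemmas:** The first lemma shows that a short list of large items suffices.

**Lemma 3 (Candidates).** We have $F'\le F$ and $|\mathcal K|=\epsilon^{-O(1)}$. Some independent set $S^\circ$ has total size at most $H$, has all its large items in $\mathcal K$, and satisfies $F'(S^\circ)\ge\mathrm{OPT}-C\epsilon$.

The second rounds a fractional solution while nearly preserving every cumulative hazard.

**Lemma 4 (Rounding).** Let $P$ be the polytope of a matroid whose items have $s_i\le\delta\le1/2$ and rational $0\le a_i\le2\pi_i$. Let $z\in P$ be rational with $\sum_is_iz_i\le H$, where $H\ge1$, and let $g$ be a rational vector. In polynomial time we can find an independent set $S$ with $g\cdot\mathbf 1_S\ge g\cdot z$ and
$$|A_{\mathbf 1_S}(x)-A_z(x)|\le\frac{C\delta\log(H/\delta)}{\max(1,x)}\qquad\text{for all }x\ge0 .$$

The last two lemmas connect planning with learning and with satisfiability.

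**Lemma 5 (Optimism).** Suppose the planner always returns a feasible sequence, and that on each call this sequence is within $\epsilon$ of optimal with probability at least $1-1/T$. Then Algorithm 2 has $Reg(T)\le\mathcal R+\epsilon T$.

**Lemma 6 (Hard instances).** For each $D\ge 1$ there is a constant $C_D$ with the following property. Take a rational $p\in[0,1/4]$ and a 3-CNF formula with $n$ clauses in which each variable occurs at most $D$ times. Put
$$\Delta=\frac{e^{-C_Dpn}}{C_Dn^3}.$$
In polynomial time we can compute a number $F^*$ and a pair-rule instance with abandonment probability $p$, with $N\le C_Dn$ and with $u_i\le C_D(p+1/n)$, such that:

- if the formula is satisfiable, then $\mathrm{OPT}\ge F^*$;
- if every assignment falsifies at least $Z\ge1$ clauses, then $\mathrm{OPT}\le F^*-Z\Delta$.

The numbers $r_i$ and $u_i$ have $O(pn+\log n)$ bits.

**Bounding the error from above.** In Step 5 the choice of $g$ removes the first-order loss. What remains is the square of the error in Lemma 4, which is $\tilde O(\delta^2)$. We may therefore take $\delta\approx\sqrt\epsilon$ and enumerate only $\tilde O(1/\sqrt\epsilon)$ items.

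**Bounding the error from below.** In Lemma 6 we choose revenues so that all maximal feasible sets have the same first-order payoff. The second-order term then measures how far a set is from encoding a satisfying assignment.

## 6 Comparison with Simpler Rules and Rare Clicks

A length cap $K$ alone causes no hardness. Process the items in increasing order of score and keep the best set of each cardinality, using $F(S\cup\{i\})=y_i+\rho_iF(S)$. This known dynamic program takes $O(NK)$ steps after sorting. With one counter per category, it stays polynomial for any fixed number of quotas. The hardness in Theorem 2 comes from having many categories.

In applications, selections and abandonments are often both rare. The computational loss is then of second order.

**Corollary 1.** Suppose that $p$ and all $u_i$ are at most $\delta\le1/4$. For every matroid, a sequence within $C\delta^2\log^2(1/\delta)$ of optimal can be found in time polynomial in the input length and $1/\delta$. For some constant $c'>0$, achieving additive error $c'\delta^2$ is NP-hard under the pair rule, with $\delta$ part of the input and $1/\delta$ polynomial in $N$.

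## 7 Conclusion

Under ETH we have determined the computation needed for fatigue-aware recommendation with matroid diversity rules. The logarithm of the running time grows like $1/\sqrt\epsilon$ for patient users and like $p^{-1}\log(1/\epsilon)$ for impatient ones, up to the factors stated in Theorems 1 and 2. The same two rates govern the regret of efficient learners. Since planning uses only $y_i$ and $\rho_i$, Theorem 1 also covers item-dependent abandonment probabilities and penalties, with $p$ the smallest abandonment probability.

Our rules restrict which items appear together, not their order. Rules on adjacent positions and overlapping systems of quotas are not covered here. Removing the logarithmic factors from the exponent of Theorem 1(a) is also open.

## Appendix A: Proofs of Lemmas

**Proof of Lemma 1:** An item with $\pi_i=0$ has $y_i=0$ and does not affect $U$. Mark every other item independently with probability $\pi_i$. Then $U(\mathbf S)$ is the expected value of $y_i/\pi_i$ at the first marked item of $\mathbf S$, taken as zero if none is marked. This is at most the expectation of the largest positive marked score. Equality holds when all scores are positive and sorted. Integrating the tail of this maximum gives $F$, and its integrand is monotone and submodular for each $x$.

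For a fixed sequence, raising $q$ changes the outcome only on visits that ended in abandonment, which has the lowest payoff. So $\mathrm{OPT}$ is nondecreasing in $q$.

As a function of $u_i$, $\mathrm{OPT}$ is a maximum of affine functions and hence convex. At $u_i=0$ some optimal sequence omits $i$, and its payoff does not depend on $u_i$. Thus this convex function is minimized at $u_i=0$, so it is nondecreasing. ∎

**Proof of Lemma 2:** Cut an optimal sequence after $K$ items. The remainder is reached with probability at most $q^K$. It is itself feasible, so it is worth at most $\mathrm{OPT}$. This proves the first claim.

*General matroids.* For each length $m\le K$, fill the positions from last to first. Suppose positions $j+1,\dots,m$ hold a suffix $\Sigma$. Give each item the weight $y_i+\rho_iU(\Sigma)$. Run the greedy algorithm in $\mathcal M/\Sigma$ until it has picked $j$ items or is exhausted, and branch on placing each picked item in position $j$. The search tree has at most $m!$ leaves.

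Suppose a best feasible sequence of length $m$ has the form $(\Pi,i,\Sigma)$. Let $G$ be the picked items whose weight is at least that of $i$. We work in $\mathcal M/\Sigma$.

- If $|G|=j$, some item of $G$ can be added to $\Pi$, because $|\Pi|=j-1$.
- Otherwise $G$ spans $i$. Since $\Pi$ does not span $i$, again some item of $G$ can be added to $\Pi$.

Replacing $i$ by that item keeps the sequence feasible and does not lower its payoff. By induction, some leaf is a best sequence of length $m$.

*Linear matroids.* Multiply the representing vectors by a random matrix with $K$ rows and independent entries uniform on $\{1,\dots,\lceil K/\eta\rceil\}$. Call the resulting vectors $v_i$. Any set that is linearly independent afterwards is feasible and has at most $K$ items. By the Schwartz–Zippel lemma, a fixed optimal set $S^*$ of at most $K$ items stays independent with probability at least $1-\eta$. Assume that it does, and write $\omega_S=\bigwedge_{i\in S}v_i$.

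Start with the family $\{\emptyset\}$ and process the items in increasing order of score. For item $i$, add $S\cup\{i\}$ to the family for each current member $S$. Then scan the sets of each cardinality in decreasing order of $F$. Keep a set only if $\omega_S$ lies outside the span of the vectors already kept. At most $2^K$ sets remain, and all are feasible.

Let $S'$ be the unprocessed part of $S^*$. We claim that some kept $S$ always satisfies $\omega_S\wedge\omega_{S'}\ne0$ and $F(S\cup S')\ge F(S^*)$. This holds initially, and moving an item from $S'$ to $S$ preserves it. If $S$ is discarded, then $\omega_S$ is a linear combination of the vectors of kept sets of no smaller value. One of these has a nonzero wedge product with $\omega_{S'}$. It can replace $S$, because
$$F(S\cup S')=F(S')+F(S)\prod_{i\in S'}\rho_i .$$
At the end $S'$ is empty, so the best kept set is optimal. Each step is Gaussian elimination in dimension at most $2^K$. ∎

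**Proof of Lemma 3:** We first note that, for any objective of the form $F$,
$$F(S)\le2\quad\Longrightarrow\quad\sum_{i\in S:\,\theta_i\ge4}y_i\le4. \tag{1}$$
Indeed, let $\rho$ be the product of the $\rho_i$ over these items. Then $2\ge F(S)\ge4(1-\rho)$, so $\rho\ge1/2$. Each of these items is therefore reached with probability at least $1/2$, which gives (1).

*Effect of Step 2.* Capping a score replaces a two-point variable by a less spread one with the same mean. This cannot increase an expected maximum. The other operations in Step 2 do not increase it either, so $F'\le F$.

Now fix an independent set $S$, and let $S_1$ be its items with $\theta_i>1/\epsilon$. By (1), their stopping probabilities after capping sum to at most $4\epsilon$. The capped payoff is therefore at least
$$(1-4\epsilon)\Big(\sum_{i\in S_1}y_i+F(S\setminus S_1)\Big)\ge(1-4\epsilon)F(S).$$
Rounding the scores loses a factor of at most $1+\epsilon$. So does rounding the stopping probabilities, since the best marked item stays marked with probability at least $1/(1+\epsilon)$. Deleting low scores loses at most $\epsilon$. Hence the optimum of $F'$ is at least $\mathrm{OPT}-C\epsilon$.

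*Bounding the total size.* Sort an optimal set for $F'$ and cut it as soon as the stopping probabilities sum to $\ell$ or more. The remainder is reached with probability at most $\epsilon$, so the loss is at most $2\epsilon$. By (1), the retained set $S$ has total size at most $4+4(\ell+1)=H$. In particular it has at most $k$ large items.

*Moving large items into $\mathcal K$.* Let $i\in S\setminus\mathcal K$ be a large item of type $\tau$.

If $|\mathcal K_\tau|<Q$, then $\mathcal K_\tau$ spans $i$, while $S-i$ does not. Hence $S-i+j$ is independent for some $j\in\mathcal K_\tau\setminus S$. This exchange leaves $F'$ unchanged.

If $|\mathcal K_\tau|=Q$, let $S_0$ be the items of $S$ of size greater than $\epsilon/k$. It contains every large item of $S$, and $|S_0|<Q$. Hence $S_0-i+j$ is independent for some $j\in\mathcal K_\tau\setminus S$. If $S-i+j$ is dependent, its unique circuit contains an item of $S\setminus S_0$. Deleting that item restores independence. By submodularity this costs at most its value $y$, which is at most its size and so at most $\epsilon/k$.

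Neither case increases the total size. After at most $k$ exchanges we obtain $S^\circ$, at a further loss of at most $\epsilon$.

Finally, a large item has $\theta_i\in[\epsilon,1/\epsilon]$ and $\pi_i\in[\delta\epsilon,1]$. There are thus $O(\ell^2/\epsilon^2)$ types, and $|\mathcal K|=O(Q\ell^2/\epsilon^2)=\epsilon^{-O(1)}$. ∎

**Proof of Lemma 4:** We use two standard facts. First, the rank constraints that are tight at a point of $P$ are linearly spanned by a chain of tight sets (Schrijver 2003). Second, an optimal vertex of a linear program over $P$ with polynomially many additional constraints can be found in polynomial time (Grötschel, Lovász and Schrijver 1988).

Suppose a point of $P$ has $f$ fractional coordinates. The successive differences of its chain are disjoint sets with integer coordinate sums. Each difference that contains a fractional coordinate therefore contains at least two, so there are at most $f/2$ such differences. Any direction supported on the fractional coordinates and summing to zero on each difference stays in the minimal face of the point. That face thus has dimension at least $f/2$.

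*One phase.* Sort the fractional coordinates of the current vector $z$ by score, and divide them into $b$ consecutive blocks. Find a vertex $z'$ that maximizes $g\cdot z'$ over $P$ subject to the following constraints:

- the integral coordinates of $z$ are unchanged;
- for each block $J$, the two sums $\sum_{i\in J}a_iz_i$ and $\sum_{i\in J}a_i\theta_iz_i$ are unchanged.

Since $z$ is feasible, $g\cdot z'\ge g\cdot z$. The minimal face of $P$ containing $z'$ has dimension at most $2b$, so $z'$ has at most $4b$ fractional coordinates.

A threshold $x$ splits at most one block $J$, and the other blocks contribute equally to $A_z(x)$ and $A_{z'}(x)$. Both before and after the phase, the contribution of $J$ lies between $0$ and
$$\min\Big\{\sum_{i\in J}a_iz_i,\ \frac1x\sum_{i\in J}a_i\theta_iz_i\Big\}\le\frac{2\sum_{i\in J}s_iz_i}{\max(1,x)}. \tag{2}$$
So (2) also bounds $|A_{z'}(x)-A_z(x)|$.

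*The sequence of phases.* In the first phase, close a block as soon as its sum $\sum s_iz_i$ reaches $\delta$. There are at most $H/\delta+1$ blocks, each with sum at most $2\delta$.

Afterwards, while $f>16$, use blocks of at most eight coordinates. Such a phase leaves at most $4\lceil f/8\rceil\le3f/4$ fractional coordinates, so there are $O(\log(H/\delta))$ of them.

When $f\le16$, fix the integral coordinates and maximize $g$ over the resulting face of $P$. An optimal vertex is the indicator of an independent set $S$.

Every phase, including this last one, changes $A_z(x)$ by at most $32\delta/\max(1,x)$. Summing over phases proves the bound. The constraint coefficients are always the numbers $a_i$ and $a_i\theta_i$, and only right-hand sides depend on earlier phases. Bit lengths therefore grow additively. ∎

**Proof of Lemma 5:** Put $v_j=\mu_j(1-\mu_j)$. The successive observations of $\mu_j$ are i.i.d., and there are at most $NT$ of them. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ we have
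$$|\hat\mu_j-\mu_j|\le\sqrt{2v_jL/n_j}+L/n_j$$
in every round and for every $j$ with $n_j\ge1$. On this event $\bar\mu\ge\mu$. Using $x(1-x)\le v_j+|x-\mu_j|$, we also get
$$\bar\mu_j-\mu_j\le C\Big(\sqrt{\frac{v_jL}{n_j+1}}+\frac{L}{n_j+1}\Big).$$
By Lemma 1, whenever the planner succeeds, the regret of the round is at most $\epsilon+U(\mathbf S^t;\bar\mu)-U(\mathbf S^t;\mu)$.

Let $\lambda_j$ be the expected number of observations of $\mu_j$ under $\mathbf S^t$. Drive a visit under $\mu$ and a visit under $\bar\mu$ by the same uniform variables. They differ with probability at most $\sum_j\lambda_j(\bar\mu_j-\mu_j)$, and payoffs lie in $[-1,1]$. Also $\sum_j\lambda_jv_j\le1$, because this sum is at most the probability of a selection plus the probability of an abandonment. With $I_t=\sum_j\lambda_j/(n_j+1)$, the Cauchy–Schwarz inequality gives
$$U(\mathbf S^t;\bar\mu)-U(\mathbf S^t;\mu)\le C\big(\sqrt{LI_t}+LI_t\big).$$

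In $\mathbb E\sum_tI_t$ we may replace each $\lambda_j$ by the actual number $O_j$ of observations in the round. Each item then contributes at most $1+\log T$. For $q$ we have $O_j\le N$, so
$$\frac{O_j}{n_j+1}\le(N+1)\log\frac{n_j+1+O_j}{n_j+1},$$
and the right side telescopes. Hence $\mathbb E\sum_tI_t\le CNL$.

The failure events cost at most $4$ in total. By Jensen's inequality,
$$Reg(T)\le\epsilon T+C\big(L\sqrt{NT}+NL^2\big).$$
If $NL^2\le T$, then $NL^2\le L\sqrt{NT}$. Otherwise the trivial bound $2T\le2L\sqrt{NT}$ applies. ∎

**Proof of Lemma 6:** We first build a weighted multigraph and then turn it into a recommendation instance.

*The graph.* There is a vertex for each clause, a vertex for each of the two literals of each variable that occurs, and one sink. Join the two literals of a variable by an edge of weight $D$. For each occurrence of a literal in a clause, join the two by an edge of weight $1$.

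A literal has demand $b_v=D$, and a clause with $j$ literals has demand $b_v=j-1$. Join each of these vertices to the sink by $b_v$ edges of weight $1$. Let $W$ be the total edge weight. Choose the demand of the sink so that all demands sum to $W$; it is nonnegative. Both $W$ and the number $\nu$ of vertices are $O_D(n)$.

In an orientation, the *load* $b'_v$ of a vertex is the total weight directed into it.

Given a satisfying assignment, direct each variable edge to its false literal. Direct each occurrence edge to its literal if that literal is true, and to its clause otherwise. No demand is exceeded. The sink edges can then be directed so that $b'_v=b_v$ at every other vertex, and hence at the sink too.

Conversely, take any orientation and call a literal false if it receives its variable edge. In a falsified clause, either all occurrence edges point to the clause or one points to a false literal. In both cases a vertex exceeds its demand, and each vertex accounts for at most $D$ clauses. So if every assignment falsifies $Z$ clauses, every orientation has $b'_v\ne b_v$ for at least $Z/D$ vertices.

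*The instance.* Number the vertices $1,\dots,\nu$. Put $h=\max(4p,1/W)\le1$ and $w_0=\theta_0=0$, and for $v\ge1$ define
$$w_v=\frac{\nu+v}{2\nu},\qquad A_v^*=h\sum_{v'\ge v}\frac{b_{v'}}{w_{v'}},\qquad \theta_v=\theta_{v-1}+\tfrac12(w_v-w_{v-1})\,e^{A_v^*-2hW}.$$
Since $w_v\in(1/2,1]$, we have $A^*_v\le2hW$ and $\theta_v\le1/2$.

Each edge becomes a pair of items, one for each endpoint. If the edge has weight $\omega$, its item at endpoint $v$ has hazard $a=h\omega/w_v\in[h,2Dh]$. Set $c=0$ and
$$u=1-e^{-a}/q,\qquad r=\theta_v(1-e^{-a})/u .$$
As $q\ge1-h/4\ge e^{-h/2}$, we have $u\ge1-e^{-a/2}\ge(1-e^{-a})/2$. Hence $r\le1$ and $0<u\le a$. The item has $\rho=e^{-a}$ and score $\theta_v$.

*The payoff.* Since $F$ is monotone, we need only consider sets with one item from each pair. These are exactly the orientations. For such a set put
$$A_v=h\sum_{v'\ge v}\frac{b'_{v'}}{w_{v'}},\qquad d_v=A_v-A_v^*,\qquad d_{\nu+1}=0 .$$
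Its payoff is $F=\sum_v(\theta_v-\theta_{v-1})(1-e^{-A_v})$. Let $\bar F$ be the same expression with $A_v^*$ in place of $A_v$. Exchanging the order of summation gives
$$\sum_v(w_v-w_{v-1})\,d_v=h\sum_v(b'_v-b_v)=0 .$$
Therefore
$$\bar F-F=\tfrac12e^{-2hW}\sum_v(w_v-w_{v-1})\big(e^{-d_v}-1+d_v\big). \tag{3}$$

If the formula is satisfiable, some orientation has every $d_v=0$ and attains $\bar F$.

Otherwise, each vertex with $b'_v\ne b_v$ has $|d_v-d_{v+1}|\ge h$. So at least $Z/(2D)$ indices have $|d_v|\ge h/2$. Every term of (3) is nonnegative, $w_v-w_{v-1}\ge1/(2\nu)$, and $e^{-d}-1+d\ge\min(d^2,1)/3$. Hence
$$\bar F-F\ge\frac{Zh^2e^{-2hW}}{96D\nu}\ge\frac{Ze^{-2-8pW}}{96D\nu W^2}\ge2Z\Delta$$
for a suitable $C_D$.

Finally, round all $r_i$ and $u_i$ to dyadic numbers with error at most $\Delta/(20N)$. This changes every payoff by at most $\Delta/4$. Take for $F^*$ a rational number between $\bar F-\Delta/2$ and $\bar F-\Delta/4$. ∎

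## Appendix B: Proofs of Theorems

**Proof of Theorem 1:** Parts (b) and (c) follow from Lemma 2, since $q^K\le e^{-pK}\le\epsilon$.

For (a), consider the iteration of Algorithm 1 in which $B$ is the set of large items of $S^\circ$. The small items of $S^\circ$ are feasible in Step 4. By Lemma 3, the computed point satisfies $\Phi_B(z)\ge\mathrm{OPT}-C\epsilon$.

Let $E(x)=A_{\mathbf 1_S}(x)-A_z(x)$. Since $\log(H/\delta)=O(\ell)$, Lemma 4 gives $|E(x)|\le C\sqrt\epsilon/\max(1,x)\le1$. Using $1-e^{-E}\ge E-E^2$ for $|E|\le1$, we obtain
$$\Phi_B(\mathbf 1_S)-\Phi_B(z)=\int_0^\infty\psi_Be^{-A_z}\big(1-e^{-E}\big)dx\ \ge\ g\cdot(\mathbf 1_S-z)-\int_0^\infty E^2dx\ \ge\ -C\epsilon. \tag{4}$$
Thus $F(B\cup S)\ge F'(B\cup S)\ge\mathrm{OPT}-C\epsilon\ge(1-C\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ by a constant gives the guarantee.

There are at most $(|\mathcal K|+1)^k=\exp(O(\epsilon^{-1/2}\ell^3))$ choices of $B$. Every $z$ feasible in Step 4 has $A_z(x)\le2H/\max(1,x)$. So the second derivative of $\Phi_B$ along any feasible segment is at most $8H^2$ in absolute value. The Frank–Wolfe method therefore reaches accuracy $\epsilon$ with $O(H^2/\epsilon)$ linear programs (Jaggi 2013).

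It remains to account for irrational numbers. Scores are at most $1/\epsilon$ after Step 2. Rounding each $a_i$ down by at most $\epsilon^2/N$ therefore changes $\Phi_B$ by at most $\epsilon$. Computing each gradient coordinate to within $\epsilon/N$ adds $O(\epsilon)$ to the errors of Step 4 and of (4). ∎

**Proof of Theorem 2:** We use two known reductions from 3SAT with $m$ clauses.

- **(R1)** One obtains in polynomial time an equisatisfiable formula with $n=O(m)$ clauses in which each variable occurs at most three times (Tovey 1984). So under ETH, for some $s'>0$, such formulas cannot be decided in time $O(e^{s'n})$.
- **(R2)** There are constants $D$ and $\gamma>0$ such that one obtains in polynomial time a formula with $n\le m(\log m)^{O(1)}$ clauses, in which each variable occurs at most $D$ times. It is satisfiable if the original is, and otherwise every assignment falsifies at least $\gamma n$ clauses (Dinur 2007, with the degree reduction of Papadimitriou and Yannakakis 1991).

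Apply Lemma 6 to (R2) with $p=0$, or with any $p\le1/n$. The numbers $r_i$ and $u_i$ have $O(\log n)$ bits, and the two cases are separated by $\gamma n\Delta=\Omega(n^{-2})$. This proves strong NP-hardness.

Since $\mathrm{OPT}\le1$, a scheme as in (a) separates the cases with $\epsilon=\Theta(n^{-2})$. Its time is $\exp(O(n^{1-2\beta}))\,\mathrm{poly}(n)=e^{o(m)}$, which contradicts ETH.

For (b), apply Lemma 6 to (R1) with the given $p$, with $Z=1$ and $\epsilon=\Delta/2$. The scheme would decide the formula in time $e^{c_0C_3n}\mathrm{poly}(n)$, where $C_3$ is the constant of Lemma 6 for $D=3$. This contradicts ETH when $c_0=s'/(2C_3)$. ∎

**Proof of Theorem 3:**

*Upper bounds.* For (a), use Theorem 1(a) as the planner, with $\epsilon=\min\{1/2,\,(\log\log T)^6/(\log T)^2\}$. Each call takes time $T^{O(1)}\mathrm{poly}$, and Lemma 5 gives the regret bound.

For (b), let $K=\lceil\kappa\log T\rceil$. Use as the planner the search of Lemma 2 for linear matroids, with $\eta=1/T$. Apply Lemma 5 with $\epsilon=0$ to the truncation of $\mathcal M$ to rank at most $K$. The optimum of the truncation is at least $\mathrm{OPT}-q^K\ge\mathrm{OPT}-T^{-\kappa p}$. The total time is $T^{O(\kappa)}\mathrm{poly}$.

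*Lower bounds.* Given an instance from Lemma 6, simulate $T$ users, run the learner, and keep the best sequence that it shows. By Markov's inequality, with probability at least $2/3$ this sequence is within $3Reg(T)/T$ of optimal. If that quantity is smaller than the separation in Lemma 6, evaluating the sequence decides the formula.

For (a) we may assume $\beta\le1$. Suppose the claim fails for all large $T$. Use (R2) with $p=0$ and $T=\lceil\exp(n^{1-\beta/4})\rceil$. For large $n$ we have $N\le(\log T)^2$, and
$$Reg(T)/T\le n^{-(2+\beta)(1-\beta/4)}=o(n^{-2}).$$
The simulation therefore decides the formula in time $\exp(O(n^{1-\beta/4}))=e^{o(m)}$, a contradiction.

For (b), take $C_1=4C_3/s'$ and suppose the claim fails for all large $T$. Use (R1) with $T=\lceil e^{s'n/(2\kappa)}\rceil$. Then $N\le C_3n\le C_1\kappa\log T$, and
$$Reg(T)/T\le T^{-C_1\kappa p}\le e^{-2C_3pn}=o(\Delta).$$
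The simulation decides the formula in time $e^{s'n/2}\mathrm{poly}(n)$, again a contradiction. ∎

**Proof of Corollary 1:** We may assume that $\delta$ is below a small constant. Without normalization, all scores are at most $1$, so $s_i=\pi_i\le2\delta$.

Cut an optimal sequence once its stopping probabilities sum to $2\log(1/\delta)$ or more. This loses at most $\delta^2$ and leaves total size at most $H=2\log(1/\delta)+1$. Run Steps 4 and 5 with this $H$, with $B=\emptyset$, with every item treated as small, and with accuracy $\delta^2$. By Lemma 4 and the calculation in (4), rounding loses $O(\delta^2\log^2(1/\delta))$.

For hardness, the instances built from (R2) with $p=0$ have $u_i\le\delta:=C_D/n$. Their two cases are separated by $\gamma n\Delta=\Omega(\delta^2)$. ∎
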